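\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fib}{\mathcal{S}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\loss}{\mathcal{L}}

\title{Overparameterization Does Not Connect\\ the Fibers of Three-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fiber of a function is the set of network parameters that realize it. In a teacher--student problem, it is the set of global minima of the population loss. With one hidden ReLU layer, the fiber is connected once the student is wide enough. We prove that with two hidden layers this fails at arbitrarily large widths, and for typical teachers. Take a random three-layer bottleneck teacher with hidden widths $k_1\ge80$ and $k_2\ge2$. With probability at least $1-2k_2e^{-k_1/32}$, its fiber in \emph{every} student with hidden widths $n_1\ge n_2\ge3k_1+k_2+5$ has at least $3^{n_1-3k_1}$ connected components modulo permutations. For equal widths $n$, the number is at least $n^{(1-o(1))n}$. The components are explicit. They arise from identities in which many second-layer neurons cancel each other's breakpoints, so that none of them can be released. As a consequence, the population loss with small weight decay has exponentially many non-global local minima when these widths are large.
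\end{abstract}

\section{Introduction}

Many different parameters of a neural network compute the same function. Together they form the \emph{fiber} of that function. When a student network is fitted to a teacher network, the fiber of the teacher's function is the set of perfect solutions. Its connected components tell us which solutions can be deformed into one another without any loss.

For ReLU networks, fibers are shaped by more than scaling and permutation. \citet{GGM26} showed that the composition of two hidden layers creates further symmetries. They determined the generic fibers of three-layer bottleneck networks, and proposed the topology of fibers, in particular the number of connected components, as the next question.

This question matters most when the student is much wider than the teacher, because width is widely expected to connect the global minima. The usual reasoning is that a very wide solution has neurons to spare. One frees a few of them, builds a copy of the teacher in their place, and moves the output weights over to the copy. This works for one hidden layer (Proposition~\ref{prop:shallow}). It also works for deep networks on a dataset that is small compared with the width \citep{Nguyen19}. To our knowledge, it has remained open whether the fiber of a fixed deep teacher becomes connected at large width.

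We show that it typically does not, already with two hidden layers. A student can use arbitrarily many neurons to compute a small teacher exactly, in such a way that no function-preserving deformation frees even one of them. The number of such solutions grows at least exponentially with the width.

\subsection{Our Contributions}

\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item \textbf{Symmetries from cancelling neurons:} We give a family of identities between two-hidden-layer networks, indexed by colorings of a cycle. They involve arbitrarily many neurons in both hidden layers (Section~\ref{sec:identities}).
\item \textbf{Explicit components:} We combine these identities into exact copies of a given teacher, and determine the entire connected component of each copy in the fiber. No genericity is assumed of competing parameters (Section~\ref{sec:components}).
\item \textbf{Disconnectedness at large widths:} Under a sign condition that random bottleneck teachers satisfy with high probability, the fiber has exponentially many components modulo permutations for all widths $n_1\ge n_2\ge 3k_1+k_2+5$ (Theorem~\ref{thm:main}).
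\item \textbf{Consequences for the loss landscape:} Under small weight decay, these components give rise to non-global local minima (Section~\ref{sec:loss}).
\end{enumerate}

\subsection{Related Work}

The symmetries of shallow ReLU networks are described by \citet{PTS20} and \citet{Ram26}, and their minimal representations by \citet{DK22}. For deep networks, \citet{PL20}, \citet{RK20}, \citet{GLR23} and \citet{GM26} recover parameters from the breakpoints of the realized function. \citet{GGM26} describe the generic part of the fiber of a generic three-layer bottleneck network, within its own architecture. We take the bottleneck setting and the bookkeeping of gradient jumps from this line of work. Its methods rely on breakpoints being visible, whereas almost all breakpoints in our students cancel.

Connectivity of minima was observed empirically by \citet{Gar18} and \citet{Dra18}. \citet{FB17} prove asymptotic connectivity of sublevel sets for one hidden layer. \citet{VBB19} relate spurious valleys in that setting to the dimension of the span of all neurons. \citet{Nguyen19} proves connectivity for deep networks whose width exceeds a multiple of the number of samples. \citet{Sim21} show that one extra neuron per layer connects all permuted copies of a teacher. For one hidden layer and a class of smooth activations, they also show that the resulting set contains all global minima. Our components are disjoint from the set of solutions that can be reached from the teacher.

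The closest negative result is due to \citet{Kud19}. For each student width they construct a finite dataset, labeled by a two-neuron teacher, on which the global minima of a shallow student are disconnected. That dataset depends on the width. In our result, one teacher and one arbitrary input distribution of full support and finite second moments serve all widths at once.

Our identities use two classical ideas. One is that an ordered sum of values does not change when the values are sorted. The other is the cancellation of signed point sets under several projections, known as switching components in discrete tomography \citep{Ryser57}. The smallest case of Lemma~\ref{lem:ring} is the standard switching component formed by the signed vertices of a cube.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max(x,0)$, applied entrywise.

\paragraph{ReLU networks.}
A parameter $\eta=(W^{(l)},b^{(l)})_{l\in[3]}$ of the three-layer architecture $(d,n_1,n_2,m)$ realizes
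\[
f_\eta(x)=W^{(3)}\big[W^{(2)}[W^{(1)}x+b^{(1)}]_++b^{(2)}\big]_++b^{(3)},\qquad x\in\R^d .
\]
We name a second-layer neuron by its preactivation, viewed as a function of $x$. Its \emph{output weight} is its column of $W^{(3)}$. The architecture is a \emph{bottleneck} if $n_1\le d$.

\paragraph{Fibers and symmetries.}
The \emph{fiber} of $f\colon\R^d\to\R^m$ at widths $(n_1,n_2)$ is
\[
\fib_{n_1,n_2}(f)=\{\eta\mid f_\eta=f\},
\]
with the Euclidean topology. It is invariant under permuting the neurons of a hidden layer. It is also invariant under \emph{rescaling} a neuron, that is, multiplying its incoming weights and bias by $\rho>0$ and its outgoing weights by $\rho^{-1}$. The number of components \emph{modulo permutations} is the number of orbits of connected components under permutations.

\paragraph{Cells and pieces.}
A \emph{cell} is a connected component of the complement of the first-layer hyperplanes. On a cell $C$, a second-layer neuron $\nu$ agrees with a unique affine function on $\R^d$, its \emph{piece} $\nu(C)$. A \emph{breakpoint} of a function is a point near which it is not affine.

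\section{Fibers in Wider Architectures}
\label{sec:wide}

We first record what the spare-neuron argument proves. Both statements are elementary, and proofs are given in Appendix~\ref{app:wide}.

\begin{prop}\label{prop:shallow}
If $f\colon\R^d\to\R^m$ is realized with one hidden layer of width $k$, then its fiber in the architecture $(d,n,m)$ is path connected for all $n\ge3k+2d$.
\end{prop}

\begin{prop}\label{prop:null}
If $f$ is realized at widths $(k_1,k_2)$, then the map $\fib_{n_1,n_2}(f)\to\fib_{n_1+k_1,n_2+k_2}(f)$ that appends zero neurons is homotopic to a constant map.
\end{prop}

So any two given solutions become connected after a fixed number of neurons is added. Our main result shows that new components keep appearing nevertheless.

\begin{definition}\label{def:adm}
A parameter $\theta$ of a bottleneck architecture $(d,k_1,k_2,m)$ with $k_2\ge2$ is \emph{admissible} if the following hold.
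\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item $W^{(1)}$ has rank $k_1$, and the entries of $W^{(2)},b^{(2)},W^{(3)}$ are algebraically independent over $\mathbb Q$.
\item Every row of $W^{(2)}$ has at least $11$ positive and at least $11$ negative entries. The first two rows are both positive in at least $11$ columns, and both negative in at least $11$ columns.
\end{enumerate}
\end{definition}

The first condition holds almost everywhere. The second excludes the sign patterns that cause non-identifiability in the classification of \citet{GGM26}.

\begin{theorem}\label{thm:main}
Let $\theta$ be admissible and let $n_1\ge n_2\ge3k_1+k_2+5$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item The fiber $\fib_{n_1,n_2}(f_\theta)$ has at least $3^{\,n_1-3k_1}$ connected components modulo permutations. At every point of these components, every hidden neuron has nonzero incoming and outgoing weight vectors.
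\item For $n_1=n_2=n\to\infty$, the number of components modulo permutations is at least $n^{(1-o(1))n}$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:random}
Let $d\ge k_1\ge80$ and $k_2\ge2$. Draw the entries of $\theta$ independently from densities that are symmetric about $0$. With probability at least $1-2k_2e^{-k_1/32}$, the conclusions of Theorem~\ref{thm:main} hold for all these widths simultaneously.
\end{cor}

\begin{proof}
The first condition of Definition~\ref{def:adm} holds almost surely. The second fails only if one of at most $2k_2$ binomial variables, each with mean at least $k_1/4$, is at most $10\le k_1/8$. By the Chernoff bound, each of these events has probability at most $e^{-k_1/32}$.
\end{proof}

\section{Symmetries from Cancelling Neurons}
\label{sec:identities}

We use two identities. Each expresses a second-layer neuron through other second-layer neurons.

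\paragraph{Rings.}
Let $y,z$ be two input coordinates, and let $g=\alpha|y|+\beta|z|$ with $\alpha\beta>0$. Take $N\ge3$ lines in the $(y,z)$-plane,
\[
L_1=\{z=0\},\qquad L_u=\{z=\tau_uy\}\quad(1<u<N),\qquad L_N=\{y=0\},
\]
with \emph{slopes} $0<\tau_2<\dots<\tau_{N-1}$. We index the lines by $\Z/N\Z$ and also regard them as hyperplanes in $\R^d$. They cut the plane into $2N$ \emph{sectors}, and two opposite sectors lie between $L_u$ and $L_{u+1}$.

Let $h_u$ be the continuous function that is linear on each sector, equals $g$ on $L_u$, and vanishes on the other lines. Then $g=\sum_uh_u$. The even continuous functions that are linear on each sector form a space of dimension $N$. The absolute values of the linear forms defining the lines are linearly independent, so they are a basis of this space. Hence $h_u$ is a linear combination of the first-layer neurons $[\pm y]_+$, $[\pm z]_+$ and $[z-\tau_{u'}y]_+$, $1<u'<N$.

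\begin{definition}
A \emph{pattern} is a pair of surjective colorings $\chi\colon\Z/N\Z\to[A]$ and $\psi\colon\Z/N\Z\to[B]$, each of which gives distinct colors to any three consecutive indices. For a function $p$, the \emph{ring} from $p$ to $p+g$ consists of the $A+B$ neurons
\[
X_c=p+\sum_{\chi(u)=c}h_u\quad(c\in[A]),\qquad Y_c=p+g-\sum_{\psi(u)=c}h_u\quad(c\in[B]).
\]
The pattern is \emph{connected} if the graph on these neurons with the edges $X_{\chi(u)}Y_{\psi(u\pm1)}$ is connected.
\end{definition}

\begin{lemma}\label{lem:ring}
$\displaystyle\sum_{c\in[A]}[X_c]_+-\sum_{c\in[B]}[Y_c]_+=(A-2)[p]_+-(B-2)[p+g]_+$.
\end{lemma}

\begin{proof}
Between $L_u$ and $L_{u+1}$ we have $g=h_u+h_{u+1}$. Therefore
\[
X_{\chi(u)}=p+h_u=Y_{\psi(u+1)},\qquad X_{\chi(u+1)}=p+h_{u+1}=Y_{\psi(u)} .
\]
The other $A-2$ neurons $X_c$ equal $p$, and the other $B-2$ neurons $Y_c$ equal $p+g$.
\end{proof}

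We say that these other neurons \emph{rest} on the sector. The \emph{small ring} has $N=A=B=3$ and $\chi=\psi$. Its graph is a hexagon, so its pattern is connected.

\paragraph{Caps.}
Let $\ell$ be an affine function, let $R$ be a set of $r\ge0$ coordinates, and let $\delta_i\ne0$ for $i\in R$. Suppose that $q=p+\ell+\sum_{i\in R}\delta_i[x_i]_+$. For $\sigma\subseteq R$, put $\ell_\sigma=\ell+\sum_{i\in\sigma}\delta_ix_i$. The \emph{cap} from $p$ to $q$ consists of the neurons
\[
U_\sigma=p+\max(\ell_\sigma,0),\qquad V_\sigma=p+\min(\ell_\sigma,0),\qquad Z_\sigma=q-\sum_{i\in\sigma}\delta_i|x_i| .
\]
Note that $Z_\emptyset=q$.

\begin{lemma}\label{lem:cap}
$\displaystyle\sum_{\sigma\subseteq R}\big([U_\sigma]_++[V_\sigma]_+-[Z_\sigma]_+\big)=2^r[p]_+$.
\end{lemma}

\begin{proof}
At every point, $U_\sigma$ and $V_\sigma$ equal $p$ and $p+\ell_\sigma$ in some order. With $O=\{i\in R\mid x_i>0\}$, we also have $Z_{\sigma\triangle O}=p+\ell_\sigma$.
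\end{proof}

\section{Components of Bottleneck Fibers}
\label{sec:components}

Fix an admissible $\theta$, and write $f=f_\theta$ and $k=k_1$. We remove the teacher's first second-layer neuron. In its place we put a chain of rings, closed by a cap, that leads from the removed neuron to the second one.

\paragraph{Normalizing the teacher.}
An affine change of input coordinates induces a linear automorphism of every parameter space. After such a change,
\[
f=b+\sum_{t=1}^{k_2}v_t[q_t]_+,\qquad q_t=\beta_t+\sum_{i=0}^{k-1}w_{ti}[x_i]_+,\qquad v_t\in\R^m,
\]
where $x_0,\dots,x_{k-1}$ are among the input coordinates. Number them so that $w_{10},w_{20}>0$, and rescale $q_2$ so that $w_{20}=w_{10}$. Apart from this equality, the $w_{ti}$, the $\beta_t$ and the entries of the $v_t$ remain algebraically independent. We call $x_0$ the \emph{pivot}.

For $i\ge1$ let $\delta_i=w_{2i}-w_{1i}\ne0$. Partition $[k-1]$ into pairs $I_1,\dots,I_s$, on each of which $\delta_i$ has constant sign, and a set $R$ of size $r\le2$. Since $k\ge22$, we have $s\ge10$. Define
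\[
g_j=\tfrac12\sum_{i\in I_j}\delta_i|x_i|,\qquad p_j=q_1+g_1+\dots+g_j,\qquad \ell=\beta_2-\beta_1+\tfrac12\sum_{j=1}^s\sum_{i\in I_j}\delta_ix_i .
\]
Then $p_0=q_1$ and $q_2=p_s+\ell+\sum_{i\in R}\delta_i[x_i]_+$.

\paragraph{The student.}
Let ring $1$ lead from $p_0$ to $p_1$, with any connected pattern $(\chi,\psi)$ and corresponding numbers $N,A,B$. For $2\le j\le s$, let ring $j$ be a small ring from $p_{j-1}$ to $p_j$. Close the chain with the cap from $p_s$ to $q_2$. Let $\tau$ be the list of all slopes. It ranges over an open convex cone.

Write $\Delta_j=\sum_c[X_c]_+-\sum_c[Y_c]_+$ for the signed sum over ring $j$, and put $\kappa=\frac{B-2}{A-2}v_1$. Lemmas~\ref{lem:ring} and~\ref{lem:cap} telescope to
\begin{equation}\label{eq:student}
f=b+\frac{v_1}{A-2}\Delta_1+\kappa\sum_{j=2}^s\Delta_j+\frac{\kappa}{2^r}\sum_{\sigma\subseteq R}\big([U_\sigma]_++[V_\sigma]_+-[Z_\sigma]_+\big)+\sum_{t=2}^{k_2}v_t[q_t]_+ .
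\end{equation}
We treat $Z_\emptyset=q_2$ as a single neuron with output weight $v_2-2^{-r}\kappa\neq0$. The first layer consists of
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item the pivot neuron $[x_0]_+$, and both $[x_i]_+$ and $[-x_i]_+$ for $i\in[k-1]$;
\item one neuron for each slope of each ring;
\item the neurons $[\ell_\sigma]_+$ for $\sigma\subseteq R$.
\end{itemize}
These functions and the constant $1$ are linearly independent, and their span contains all preactivations in \eqref{eq:student}. So \eqref{eq:student} defines a parameter $\eta(\tau)\in\fib_{n_1,n_2}(f)$, which depends continuously on $\tau$. Its widths are
\begin{equation}\label{eq:widths}
n_1=N+2k+s+2^r-4,\qquad n_2=A+B+k_2+6s+3\cdot2^r-8 .
\end{equation}

\begin{prop}\label{prop:component}
The set $K_{\chi,\psi}$ of all rescalings of the parameters $\eta(\tau)$ is open and closed in $\fib_{n_1,n_2}(f)$, and is a connected component of it. At each of its points, every hidden neuron has nonzero incoming and outgoing weight vectors.
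\end{prop}

\begin{proof}[Proof sketch]
A breakpoint of a neuron that is not a breakpoint of $f$ must be cancelled. In \eqref{eq:student}, the cancelling groups have no smaller cancelling subgroups, so they stay together under small deformations. Both ends of the chain are held in place by breakpoints of $f$. These constraints leave only the slopes free. Two lines of a ring cannot collide at finite parameters, because $h_u$ would have to pass from $g\ne0$ to $0$ across a vanishing angle. The full proof is in Appendix~\ref{app:component}.
\end{proof}

\paragraph{Counting components.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $5\le B\le N-3$. Color the indices $1,\dots,B+1$ by $1,2,3,1,4,5,\dots,B$, and color the remaining indices in order. Each index up to $N-2$ must avoid two colors, and each of the last two must avoid at most four. This gives at least $(B-2)^{N-B-3}$ colorings $\psi$. They induce distinct partitions of $\Z/N\Z$, because the common initial segment uses every color. In the same way, a coloring $\chi$ exists whenever $5\le A\le N-3$. Fix one.

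Each resulting pattern is connected. Indeed, $Y_{\psi(u)}$ and $Y_{\psi(u+2)}$ have a common neighbor, the equality $\psi(1)=\psi(4)$ links the odd and even indices, and every $X_c$ has a neighbor.

Suppose that a permuted copy of $K_{\chi,\psi}$ meets $K_{\chi,\psi'}$. At a common point the first-layer hyperplanes agree, so the slopes agree. After normalizing the weights from the pivot, the sets of second-layer preactivations agree as well. These sets can differ only in the neurons $Y_c$ of ring $1$, which determine the partition. Thus $\psi=\psi'$. By Proposition~\ref{prop:component}, there are at least $(B-2)^{N-B-3}$ components modulo permutations.

For the first claim, take $B=5$ and solve \eqref{eq:widths} for $N$ and $A$. Using $2s=k-1-r$ and $2^r-r\in\{1,2\}$, we obtain
\[
N\ge n_1-\tfrac52k\ge n_1-3k+8,\qquad n_2-k_2-3k\le A\le n_2-k_2-3k+3 .
\]
Hence $5\le A\le N-3$, and there are at least $3^{N-8}\ge3^{n_1-3k}$ components. For the second claim, \eqref{eq:widths} gives $N=n-O(1)$ and $A+B=n-O(1)$. Take $B=\lceil n/\log n\rceil$.
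\end{proof}

\section{Implications for the Loss Landscape}
\label{sec:loss}

Let $\mu$ be a probability distribution on $\R^d$ with full support and finite second moments. The population loss
\[
\loss(\eta)=\int\|f_\eta-f_\theta\|^2\,d\mu
\]
is continuous, and its zero set is the fiber. Theorem~\ref{thm:main} therefore counts components of the set of global minima. In particular, it gives global minima that no zero-loss path joins to any copy of the teacher padded with zero neurons.

For positively homogeneous networks with a matching regularizer, \citet{HV17} show that a local minimum containing an unused parallel subnetwork is global. Our components show that large width does not force a local minimum to leave any neuron unused.

\begin{cor}\label{cor:decay}
Let $\theta$ be admissible. Let $n_1\ge n_2\ge3k_1+k_2+5$, with $n_1$ sufficiently large in terms of $\theta$. There is $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, the function $\loss(\eta)+\lambda\|\eta\|^2$ has at least $3^{\,n_1-3k_1}$ non-global local minimizers, no two of which are related by a permutation. In each of them, every hidden neuron has nonzero incoming and outgoing weight vectors.
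\end{cor}

Here $\lambda_0$ depends on $\theta$, $\mu$ and the widths. The proof is in Appendix~\ref{app:decay}.

\section{Conclusion, Limitations, and Outlook}

Width connects the fibers of shallow ReLU networks. With a second hidden layer it does not: for a typical bottleneck teacher and equal student widths, the number of components modulo permutations grows faster than exponentially. The obstruction comes from layer composition. First-layer neurons let second-layer neurons exchange their cancelling partners from one region to the next, and these exchanges tie all the neurons together.

We treat two hidden layers, bottleneck teachers, and students with $n_2\le n_1$. Deeper networks, and students whose second layer is much wider than the first, remain open. Our results also concern exact minima. They give no lower bound on the height of the loss barriers, so they do not exclude approximate connectivity. Finally, we do not claim that training reaches the components constructed here. A theorem that training finds mutually connected minima of the population loss will have to use the dynamics or a norm bound, since width alone does not suffice.

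\appendix

\section{Fibers in Wider Architectures}
\label{app:wide}

\begin{proof}[Proof of Proposition~\ref{prop:shallow}]
Call a neuron \emph{used} if its output weight is nonzero. Suppose that the used neurons and the constant $1$ are linearly dependent. Moving the output weights and the output bias along the dependency makes one more neuron unused, without leaving the fiber. So we may assume independence.

Each hyperplane then carries at most two used neurons. A hyperplane that is not one of the teacher's carries either none or two of opposite orientation, since their gradient jumps must cancel. The span of such a pair contains a nonconstant affine function, so there are at most $d$ such pairs. Hence at most $2k+2d$ neurons are used.

Move $k$ unused neurons to the teacher's neurons, interpolate the output layer linearly, and shrink all other weights to zero. Any two placements of the teacher are connected in the same way through a third placement disjoint from both.
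\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:null}]
Move the incoming weights of the new neurons linearly to those of the teacher, keeping their output weights zero. Interpolate the output layer linearly to the teacher's. Then shrink the old hidden weights to zero. Each step stays in the fiber and is continuous in the starting point.
\end{proof}

\section{Components of Bottleneck Fibers}
\label{app:component}

We prove Proposition~\ref{prop:component}. The set $K=K_{\chi,\psi}$ is connected, so we must show that it is open and closed in the fiber. Rescalings are homeomorphisms of the fiber. For openness, it therefore suffices to fix $\eta_0=\eta(\tau)$ and show that every nearby $\eta$ with $f_\eta=f$ lies in $K$. Cells and pieces always refer to $\eta_0$.

\subsection{Blocks and Classes}

Apart from the pivot hyperplane $\{x_0=0\}$, the first-layer hyperplanes fall into $s+1$ \emph{blocks}. For $j\le s$, block $j$ consists of the lines of ring $j$. Block $s+1$ consists of the hyperplanes $\{x_i=0\}$, $i\in R$, and $\{\ell_\sigma=0\}$, $\sigma\subseteq R$. The neurons of ring $j$ \emph{belong} to block $j$. Those of the cap, including $q_2$, belong to block $s+1$. The neurons $q_t$ with $t\ge3$ belong to no block.

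A \emph{chamber} of a block is a component of the complement of its hyperplanes. The \emph{center} $F_j$ of block $j$ is their intersection:
\[
F_j=\{x_i=0\text{ for }i\in I_j\}\quad(j\le s),\qquad F_{s+1}=\{\ell=0,\ x_i=0\text{ for }i\in R\}.
\]
On $F_j$, all neurons of ring $j$ equal $p_{j-1}=p_j$. On $F_{s+1}$, all neurons of the cap equal $p_s=q_2$. The equations of the pivot hyperplane and of any four centers have independent linear parts, because $\ell$ involves all $s\ge10$ pairs.

On a given cell, we group the second-layer neurons into \emph{classes} with equal pieces. Let $O=\{i\in R\mid x_i>0\}$. By the proofs of Lemmas~\ref{lem:ring} and~\ref{lem:cap}, the classes are as follows.

\begin{center}
\begin{tabular}{lp{7.6cm}l}
\toprule
Piece of & Members & Total output weight\\
\midrule
$q_1=p_0$ & the resting $X_c$ of ring $1$ & $v_1$\\
$p_{j-1}+h_u$ & $X_{\chi(u)}$ and $Y_{\psi(u')}$ of ring $j$, where $L_u$ and $L_{u'}$ bound the sector & $0$\\
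$p_j$, $0<j<s$ & the resting $Y_c$ of ring $j$, and the one resting $X_c$ of ring $j+1$ & $0$\\
$p_s$ & the one resting $Y_c$ of ring $s$, and one of $U_\sigma,V_\sigma$ for each $\sigma$ & $0$\\
$p_s+\ell_\sigma$ & the other one of $U_\sigma,V_\sigma$, and $Z_{\sigma\triangle O}$ & $v_2$ if $\sigma=O$, else $0$\\
$q_t$, $t\ge3$ & $q_t$ & $v_t$\\
\bottomrule
\end{tabular}
\end{center}

Here and below, $\chi$, $\psi$, $L_u$ and $h_u$ refer to the ring under consideration. A class is \emph{visible} if its total output weight is some $v_t$. Its piece is then that of $q_t$. The membership of a class depends only on the chambers of the at most two blocks to which its members belong. Call a cell \emph{good} if two coordinates from different pairs $I_j$ are positive on it.

\begin{lemma}\label{lem:classes}
\leavevmode
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item If a nonempty subset of a class has total output weight zero, then it is the whole class.
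\item On every cell, the listed pieces are distinct and have nonzero constant term. On a good cell, no two of them are proportional.
\end{enumerate}
\end{lemma}

\begin{proof}
In an invisible class, the weights are nonzero multiples of $v_1$ with sum zero, and one of the two signs occurs only once. In the class of $q_1$, all weights are equal and nonzero. In the class of $q_2$, the weights are $2^{-r}\kappa$ and $v_2-2^{-r}\kappa$, both nonzero. This proves the first claim.

The pieces in the first four rows have constant term $\beta_1$. They are distinct, because different rings involve disjoint coordinates, and $0,h_u,h_{u'},g_j$ are four distinct linear forms on a sector. The pieces in the fifth row are distinct and have constant term $\beta_2$. Those in the last row have constant term $\beta_t$. Distinct pieces with the same nonzero constant term are not proportional.

Now take two pieces on a good cell with constant terms $\beta_t\ne\beta_{t'}$. At most one of them depends on the slopes, and only in the coordinates of one pair. Choose a coordinate $x_i$ from another pair that is positive on the cell. In both pieces, its coefficient is one of $w_{1i},\dots,w_{k_2i}$ and $(w_{1i}+w_{2i})/2$. By algebraic independence, the ratio of these coefficients is not $\beta_t/\beta_{t'}$.
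\end{proof}

\subsection{Zero Sets Meet the Centers}

The next lemma uses the sign condition to supply enough places where cancellation must occur.

\begin{lemma}\label{lem:cross}
Let $\J$ be a set of at most three blocks, let $F=\{x_0=0\}\cap\bigcap_{j\in\J}F_j$, and let $P\in\{p_0,\dots,p_s,q_2,\dots,q_{k_2}\}$. There is a point $z\in F$ with the following properties.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item The point $z$ lies on no hyperplane of a block outside $\J$, and every cell adjacent to $z$ is good.
\item $P(z)=0$, and $P|_F$ is affine and nonconstant near $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an index \emph{free} if it lies in a pair $I_j$ with $j\notin\J$. At most $6+2+1=9$ of the indices $0,\dots,k-1$ are not free. By admissibility, there are two free indices $i,i'$ at which the relevant rows of $W^{(2)}$ are positive. The relevant rows are row $t$ if $P=q_t$ with $t\ge2$, and rows $1$ and $2$ if $P=p_j$. Put
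\[
D=\frac{e_i}{|\delta_i|}-\operatorname{sign}(\delta_i\delta_{i'})\frac{e_{i'}}{|\delta_{i'}|}.
\]
The function $\ell$ is constant along $D$, so $D$ is parallel to $F$.

We claim that $P(x+\xi D)\to+\infty$ as $\xi\to+\infty$, for every $x$. Since $P$ is a sum of functions of single coordinates, the eventual slopes in the two coordinates add. For $P=q_t$, the first is positive and the second is nonnegative. For $P=p_j$, the eventual slope along $e_i$ is $w_{1i}$ or $(w_{1i}+w_{2i})/2$, and likewise along $e_{i'}$. Along $-e_{i'}$ it is $0$ or $\delta_{i'}/2$. So the second term of $D$ contributes a negative amount only if $\delta_i,\delta_{i'}<0$, and that amount is $-1/2$. In this case $0<w_{2i}<w_{1i}$, so the first term contributes more than $1/2$. This proves the claim. In the same way, two free indices with negative entries give a direction $D'$ parallel to $F$ along which $P\to-\infty$.

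Since $s\ge10$, we can choose two further free indices from different pairs. Let $F^+$ be the nonempty, convex, relatively open subset of $F$ on which these two coordinates are positive. It is invariant under translation along $D$ and $D'$. Thus $P$ takes both signs on $F^+$, and its zero set there has dimension at least $\dim F-1$.

Let $H$ be a hyperplane of a block outside $\J$. We show that no piece of $P$ vanishes identically on $F\cap H$. Such a piece would be $\omega\ell$, for some $\omega\in\R$, plus a linear form in $x_0$, the coordinates in $R$, and the coordinates of at most four pairs. Its constant term would give $\beta_t=\omega(\beta_2-\beta_1)$ for some $t$. Its coefficient at an index $i$ of a fifth pair would be $\omega\delta_i/2$. But this coefficient is a rational linear combination of entries of $W^{(2)}$, which contradicts algebraic independence.

Therefore the zero set of $P$ on $F\cap H$ has dimension at most $\dim F-2$. Choose a zero $z\in F^+$ outside all these sets. Every first-layer hyperplane through $z$ contains $F$, so $P|_F$ is affine near $z$. By the previous paragraph it is not identically zero there, so it is nonconstant.
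\end{proof}

\subsection{Classes Persist}

Let $\eta$ be close to $\eta_0$. For a first-layer preactivation $a$ of $\eta_0$, write $\hat a$ for the corresponding preactivation of $\eta$. For a second-layer neuron $\nu$, write $\hat W_{\nu a}$, $\hat b_\nu$ and $\hat v_\nu$ for its incoming weights, bias and output weight in $\eta$. For every cell $C$ of $\eta_0$, define the affine function
\[
\hat\nu(C)=\hat b_\nu+\sum_{a>0\text{ on }C}\hat W_{\nu a}\,\hat a .
\]
It depends continuously on $\eta$. On any fixed compact subset of $C$, it is the preactivation of $\nu$ in $\eta$ once $\eta$ is close enough to $\eta_0$.

The map $\hat\nu$ is a \emph{table}. By this we mean that it assigns an affine function to each cell, and that crossing a hyperplane $H$ in a given direction always changes its value by the same affine function, the \emph{jump} across $H$. If $H$ carries one neuron $a$, the jump of $\hat\nu$ is $\pm\hat W_{\nu a}\hat a$. If $H$ carries two neurons, the jump is a linear combination of their two perturbed preactivations. The pieces of $q_t$, $p_j$ and $g_j$ also form tables, which we denote by the same letters.

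\begin{lemma}\label{lem:persist}
Every $\eta$ in the fiber that is close enough to $\eta_0$ has a rescaling, also close to $\eta_0$, in which $\hat x_0=x_0$ and the following hold for every class $E$ on every cell $C$.
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item The tables $\hat\nu$, $\nu\in E$, have the same value on $C$. They also have the same jumps across all hyperplanes outside the blocks to which the members of $E$ belong.
\item If $E$ is visible, this value and these jumps are those of the corresponding $q_t$.
\item The total output weight of $E$ is the same as in $\eta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We shrink the neighborhood of $\eta_0$ finitely many times.

\emph{The pivot.} Choose a generic point of $\{x_0=0\}$ at which $q_1>0$. It lies on no other first-layer hyperplane. No second-layer neuron of $\eta_0$ vanishes there, since all pieces have nonzero constant term. At this point, $\partial f/\partial x_0$ jumps by $\sum_{t\colon q_t>0}w_{t0}v_t\ne0$. On a small ball around it, $f_\eta$ is affine on each side of $\{\hat x_0=0\}$. Hence $\hat x_0$ is a positive multiple of $x_0$. Rescale so that $\hat x_0=x_0$. Then rescale each second-layer neuron so that its weight from the pivot is the same as in $\eta_0$. The jumps across the pivot hyperplane are now unchanged. In particular, they agree within each class.

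\emph{One good cell.} Suppose that $C$ is good and that the piece of $E$ has a zero in $C$. By Lemma~\ref{lem:classes}, there is a closed ball in $C$, centered at such a zero, on which the pieces of the other classes do not vanish. On this ball, $f-\sum_{\nu\in E}\hat v_\nu[\hat\nu(C)]_+$ is affine. The zero hyperplane of each $\hat\nu(C)$, $\nu\in E$, meets the interior of the ball.

Group the members of $E$ by these hyperplanes. If the hyperplane of a group $E'$ does not consist of breakpoints of $f$ in the ball, then
\[
\sum_{\nu\in E'}\hat v_\nu\,\|\nabla\hat\nu(C)\|=0 .
\]
At $\eta_0$, all these gradients are equal and nonzero. So, for $\eta$ close enough, $E'$ has total output weight zero in $\eta_0$. By Lemma~\ref{lem:classes}, $E'=E$ and $E$ is invisible. On the ball, $f$ is affine if $E$ is invisible, and $f-v_t[q_t(C)]_+$ is affine if $E$ is visible. We conclude that the functions $\hat\nu(C)$, $\nu\in E$, are positive multiples of each other, and of $q_t(C)$ in the visible case. Comparing gradient jumps gives
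\begin{equation}\label{eq:sum}
\sum_{\nu\in E}\hat v_\nu\,\hat\nu(C)=\begin{cases}v_t\,q_t(C)&\text{if $E$ is visible,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\emph{Cells near a center.} Now let $E$ be a class on an arbitrary cell $C$. Let $\J_0$ be the set of blocks to which its members belong, and let $j\notin\J_0$. On the intersection of the centers of $\J_0$, all members of $E$ agree with one function $P$ as in Lemma~\ref{lem:cross}. Apply that lemma to $P$ and $\J=\J_0\cup\{j\}$, obtaining $z$ and $F$.

Every choice of chambers of the blocks in $\J$, and of a side of the pivot, occurs in a cell adjacent to $z$. Consider those cells whose chambers in $\J_0$ are the same as for $C$. On each of them $E$ is a class. Its piece vanishes at $z$ and is nonconstant along $F$. Near $z$, the cell is invariant under translation along $F$. So the piece has a zero in the cell, and the previous step applies.

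These cells come in pairs $C^+,C^-$ separated only by the pivot hyperplane. For $\nu,\nu'\in E$, write $\hat\nu(C^\pm)=\rho_\pm\hat\nu'(C^\pm)$. Equality of the pivot jumps gives
\[
(\rho_+-1)\,\hat\nu'(C^+)=(\rho_--1)\,\hat\nu'(C^-).
\]
The pieces $\nu'(C^+)$ and $\nu'(C^-)$ are distinct and have the same nonzero constant term. So they are linearly independent, and so are their perturbations. Hence $\rho_\pm=1$. In the visible case, the same argument applies with $q_t$ in place of $\hat\nu'$. Equation~\eqref{eq:sum} now gives the third claim.

\emph{All cells.} The table $\hat\nu-\hat\nu'$ vanishes on the cells just considered, and these run through all chambers of block $j$. So its jumps across the hyperplanes of block $j$ vanish. As $j\notin\J_0$ was arbitrary, its value depends only on the chambers in $\J_0$. Therefore it vanishes on $C$. The same holds for $\hat\nu-q_t$ in the visible case.
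\end{proof}

\subsection{Openness}

Let $\eta$ be as in Lemma~\ref{lem:persist}. We show that it is a rescaling of $\eta(\hat\tau)$ for some $\hat\tau$. Each neuron $q_t$ with $t\ge2$ lies in a visible class on every cell, so $\hat q_t=q_t$.

\paragraph{Step 1: The ends of the rings.}
For $0\le j\le s$, let $P_j(C)$ be the common value of the tables in the class of $p_j$ on $C$. Then $P_0=q_1$. Since the pattern of ring $j$ is connected, all its neurons have the same jumps outside block $j$. So $G_j=P_j-P_{j-1}$ depends only on the sector of block $j$.

On cells where $\ell>0$ and $O=\emptyset$, the neuron $U_\emptyset$ lies in the class of $q_2$. Thus $\hat U_\emptyset$ has the same jumps as $q_2$ outside block $s+1$. On cells where $\ell<0$, we have $\hat U_\emptyset=P_s=q_1+\sum_jG_j$. Any two adjacent sectors of block $j$ contain adjacent cells with $\ell<0$. Between these sectors, $G_j$ therefore changes by the jump of $q_2-q_1$, which equals the jump of $g_j$. It follows that
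\[
G_j=g_j+\gamma_j,\qquad P_j=p_j+\gamma_1+\dots+\gamma_j,
\]
for affine functions $\gamma_j$ that do not depend on the cell.

\paragraph{Step 2: The axes.}
Let $i$ belong to a pair. Both $\hat q_2$ and $\hat U_\emptyset$ have jump $w_{2i}x_i$ across $\{x_i=0\}$. In $\eta_0$, their weights from $([x_i]_+,[-x_i]_+)$ are $(w_{2i},0)$ and $(w_{1i}+\delta_i/2,\ \delta_i/2)$. These vectors are linearly independent, and remain so in $\eta$. Hence the perturbed preactivations of both first-layer neurons are multiples of $x_i$.

Consequently, each line $L_u$ of each ring has an associated nonzero affine function $\hat a_u$, close to a linear form defining $L_u$, with the following property. The jumps across $L_u$ of all tables $\hat\nu$ and $P_j$ are multiples of $\hat a_u$. For an axis, $\hat a_u$ is the coordinate itself.

\paragraph{Step 3: The rings.}
Fix ring $j$, and let $\pm S$ be the two sectors between $L_u$ and $L_{u+1}$. Consider the tables
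\[
\Phi=\hat X_{\chi(u)}-P_{j-1},\qquad\Psi=P_j-\hat Y_{\psi(u+1)} .
\]
They depend only on the sector of block $j$. The neuron $X_{\chi(u)}$ rests between $L_{u+1}$ and $L_{u+2}$, so $\Phi$ vanishes there. The sectors $S$ and $-S$ are reached from there by crossing $L_{u+1}$ in opposite directions. Thus
\[
\Phi(S)\in\R\,\hat a_{u+1},\qquad\Phi(-S)=-\Phi(S).
\]
Likewise, $Y_{\psi(u+1)}$ rests between $L_{u-1}$ and $L_u$, so
\[
\Psi(S)\in\R\,\hat a_u,\qquad\Psi(-S)=-\Psi(S).
\]
On $\pm S$ the two neurons form a class, so $G_j(\pm S)=\Phi(\pm S)+\Psi(\pm S)$. Hence $G_j(S)+G_j(-S)=0$. Since $g_j$ is even, its pieces satisfy $g_j(S)+g_j(-S)=0$ too. Therefore $\gamma_j=0$. This holds for every $j$, so $P_j=p_j$ and
\begin{equation}\label{eq:split}
g_j(S)=\Phi(S)+\Psi(S).
\end{equation}

The function $\Phi(S)$ is close to $h_u(S)$, so it is nonzero. If $\hat a_u$ is a linear form in the two coordinates of $I_j$, then by \eqref{eq:split} so is $\hat a_{u+1}$. Induction from the axis $L_1$ shows that all perturbed hyperplanes of the ring are again lines through the origin of its plane. They define slopes $\hat\tau$ close to $\tau$.

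Now $\Phi(S)$ is the linear form that vanishes on the new line $L_{u+1}$ and agrees with $g_j(S)$ on the new line $L_u$. This is the piece of $h_u$ for the slopes $\hat\tau$. The class formed by $X_{\chi(u+1)}$ and $Y_{\psi(u)}$ is treated symmetrically, and all other neurons of the ring rest on $S$. So the tables of all ring neurons are those given by $\eta(\hat\tau)$.

\paragraph{Step 4: The cap.}
The table $\hat U_\sigma-p_s$ vanishes on all cells with $\ell_\sigma<0$. No other first-layer hyperplane is parallel to $\{\ell_\sigma=0\}$, so each of them passes through this half-space. Hence the table can jump only across $\{\ell_\sigma=0\}$. On cells with $\ell_\sigma>0$ and $O=\sigma$, its value is that of $q_2-p_s$, namely $\ell_\sigma$. Therefore $\hat U_\sigma=U_\sigma$, and $\hat\ell_\sigma$ is a multiple of $\ell_\sigma$. In the same way, $\hat V_\sigma=V_\sigma$. On every cell, $Z_\sigma$ shares a class with one of these neurons, so $\hat Z_\sigma=Z_\sigma$.

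For $i\in R$, the jumps of $\hat q_2$ and $\hat Z_{\{i\}}$ across $\{x_i=0\}$ are multiples of $x_i$. Their weights from $([x_i]_+,[-x_i]_+)$ in $\eta_0$ are $(w_{2i},0)$ and $(w_{2i}-\delta_i,-\delta_i)$. As in Step 2, both perturbed preactivations are multiples of $x_i$.

After rescaling, the first layer of $\eta$ is thus that of $\eta(\hat\tau)$. A second-layer preactivation is determined by its jumps and one piece, and the first-layer neurons together with $1$ are linearly independent. So the second layers agree as well.

\paragraph{Step 5: The output layer.}
We use the third claim of Lemma~\ref{lem:persist}. In each ring, connectedness of the pattern forces all $X_c$ to have one output weight and all $Y_c$ the opposite one. The classes of $p_0,\dots,p_{s-1}$ determine these weights one ring after another.

If $r=0$, the classes of $p_s$ on the two sides of $\{\ell=0\}$ determine the weights of $U_\emptyset$ and $V_\emptyset$. If $r\ge1$, each $Z_\sigma$ with $\sigma\ne\emptyset$ forms an invisible class with each $U_{\sigma'}$, and with each $V_{\sigma'}$, on suitable cells. So all $U_{\sigma'}$ and $V_{\sigma'}$ have one weight, these $Z_\sigma$ have the opposite weight, and the class of $p_s$ determines it.

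The visible classes now determine the weights of $q_2,\dots,q_{k_2}$, and $f_\eta=f$ determines the output bias. Hence $\eta\in K$.

\subsection{Closedness}

We first check the second assertion of Proposition~\ref{prop:component}. All neurons of $\eta(\tau)$ have nonzero incoming weight vectors, and all output weights are nonzero. The neuron $[x_i]_+$ feeds $q_2$. The neuron $[-x_i]_+$ feeds $U_\emptyset$ or $Z_{\{i\}}$. Every other first-layer neuron is the only one on its hyperplane, and a ring neuron or some $U_\sigma$ has a nonzero jump there.

Let a sequence in $K$ converge in parameter space. A second-layer neuron rescaled by $\rho$ has its output weight multiplied by $\rho^{-1}$ and its preactivation at $x=0$ multiplied by $\rho$. In $\eta(\tau)$, both quantities are nonzero and independent of $\tau$. So the second-layer scaling factors stay in a compact subset of $(0,\infty)$. The unscaled neurons $X_c$ therefore have bounded Lipschitz constants along the sequence.

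Let $\alpha_u$ be the angle between $L_u$ and $L_{u+1}$ in ring $j$, and let $c_j>0$ be the minimum of $|g_j|$ on the unit circle of its plane. On a sector $S$ between these lines, $X_{\chi(u)}-p_{j-1}=h_u$, and
\begin{equation}\label{eq:steep}
\|\nabla h_u(S)\|\ge c_j/\alpha_u .
\end{equation}
So all angles are bounded away from zero. Along a subsequence, the slopes converge to an allowed list $\tau^*$.

In $\eta(\tau^*)$, every first-layer neuron has nonzero incoming and outgoing weight vectors. So the first-layer scaling factors of the subsequence also stay in a compact subset of $(0,\infty)$. The limit is therefore a rescaling of $\eta(\tau^*)$. This completes the proof of Proposition~\ref{prop:component}. \qed

\section{Implications for the Loss Landscape}
\label{app:decay}

\begin{proof}[Proof of Corollary~\ref{cor:decay}]
Let $K$ be one of the components constructed for the first claim of Theorem~\ref{thm:main}, and let $\rho=\min_{\eta\in K}\|\eta\|$. We first show that $\rho>\|\theta\|$ for large $n_1$. Writing $v_\nu$ for the output weight of $\nu$ and $W_{\nu a}$ for its weight from $a$, the quantity
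\[
\Pi(\eta)=\sum_{\nu,a}\|v_\nu\|\,|W_{\nu a}|\,\|\nabla a\|
\]
is invariant under rescaling. By the Cauchy--Schwarz inequality, it is at most $\|\eta\|^3$.

In ring $1$, for $1\le u\le N-2$, the jump of $X_{\chi(u)}$ across $L_{u+1}$ is $\pm h_u(S)$, where $S$ lies between $L_u$ and $L_{u+1}$. By \eqref{eq:steep}, together with $\sum_u\alpha_u\le\pi$ and $A\le N$,
\[
\Pi(\eta)\ge\frac{c_1\|v_1\|}{A-2}\sum_{u=1}^{N-2}\frac1{\alpha_u}\ge\frac{c_1\|v_1\|}{\pi}(N-2)\qquad\text{for }\eta\in K .
\]
Returning to the original input coordinates changes $\Pi$ by a factor bounded in terms of $\theta$. Since $N\ge n_1-3k_1$, we get $\rho>\|\theta\|$ once $n_1$ is large in terms of $\theta$.

Let $M$ be the compact set of points of norm $\rho$ in $K$. Since $K$ is open in the closed fiber, a small closed $\varepsilon$-neighborhood $\Omega$ of $M$ meets the fiber only in $K$. Choose $\varepsilon$ so that these neighborhoods are pairwise disjoint for the finitely many components under consideration and their permuted copies. We also require that no incoming or outgoing weight vector of a hidden neuron vanishes on them.

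Let $\eta_\lambda$ minimize $\loss+\lambda\|\cdot\|^2$ on $\Omega$. Comparison with a point of $M$ gives $\loss(\eta_\lambda)\le\lambda\rho^2$ and $\|\eta_\lambda\|\le\rho$. So every accumulation point of $\eta_\lambda$ as $\lambda\to0$ lies in $M$. For small $\lambda$, the point $\eta_\lambda$ is therefore interior to $\Omega$, and hence a local minimizer. It also satisfies $\|\eta_\lambda\|>\|\theta\|$. The teacher padded with zero neurons has the smaller objective value $\lambda\|\theta\|^2$, so $\eta_\lambda$ is not a global minimizer.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Dereich and Kassing(2022)]{DK22}
S.~Dereich and S.~Kassing. On minimal representations of shallow ReLU networks. \emph{Neural Networks}, 148, 2022.

\bibitem[Draxler et~al.(2018)]{Dra18}
F.~Draxler, K.~Veschgini, M.~Salmhofer, and F.~Hamprecht. Essentially no barriers in neural network energy landscape. In \emph{ICML}, 2018.

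\bibitem[Freeman and Bruna(2017)]{FB17}
C.~D. Freeman and J.~Bruna. Topology and geometry of half-rectified network optimization. In \emph{ICLR}, 2017.

\bibitem[Garipov et~al.(2018)]{Gar18}
T.~Garipov, P.~Izmailov, D.~Podoprikhin, D.~Vetrov, and A.~G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. In \emph{NeurIPS}, 2018.

\bibitem[Gegenfurtner et~al.(2026)]{GGM26}
J.~M. Gegenfurtner, M.~Grillo, and G.~Mont\'ufar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.

\bibitem[Grigsby et~al.(2023)]{GLR23}
J.~E. Grigsby, K.~Lindsey, and D.~Rolnick. Hidden symmetries of ReLU networks. In \emph{ICML}, 2023.

\bibitem[Grillo and Mont\'ufar(2026)]{GM26}
M.~Grillo and G.~Mont\'ufar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

\bibitem[Haeffele and Vidal(2017)]{HV17}
B.~D. Haeffele and R.~Vidal. Global optimality in neural network training. In \emph{CVPR}, 2017.

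\bibitem[Kuditipudi et~al.(2019)]{Kud19}
R.~Kuditipudi, X.~Wang, H.~Lee, Y.~Zhang, Z.~Li, W.~Hu, S.~Arora, and R.~Ge. Explaining landscape connectivity of low-cost solutions for multilayer nets. In \emph{NeurIPS}, 2019.

\bibitem[Nguyen(2019)]{Nguyen19}
Q.~Nguyen. On connected sublevel sets in deep learning. In \emph{ICML}, 2019.

\bibitem[Petzka et~al.(2020)]{PTS20}
H.~Petzka, M.~Trimmel, and C.~Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. In \emph{Northern Lights Deep Learning Workshop}, 2020.

\bibitem[Phuong and Lampert(2020)]{PL20}
M.~Phuong and C.~H. Lampert. Functional vs.\ parametric equivalence of ReLU networks. In \emph{ICLR}, 2020.

\bibitem[Ramakrishnan(2026)]{Ram26}
P.~Ramakrishnan. A complete symmetry classification of shallow ReLU networks. arXiv:2604.14037, 2026.

\bibitem[Rolnick and Kording(2020)]{RK20}
D.~Rolnick and K.~Kording. Reverse-engineering deep ReLU networks. In \emph{ICML}, 2020.

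\bibitem[Ryser(1957)]{Ryser57}
H.~J. Ryser. Combinatorial properties of matrices of zeros and ones. \emph{Canadian Journal of Mathematics}, 9, 1957.

\bibitem[\c{S}im\c{s}ek et~al.(2021)]{Sim21}
B.~\c{S}im\c{s}ek, F.~Ged, A.~Jacot, F.~Spadaro, C.~Hongler, W.~Gerstner, and J.~Brea. Geometry of the loss landscape in overparameterized neural networks: Symmetries and invariances. In \emph{ICML}, 2021.

\bibitem[Venturi et~al.(2019)]{VBB19}
L.~Venturi, A.~S. Bandeira, and J.~Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{Journal of Machine Learning Research}, 20, 2019.

\end{thebibliography}

\end{document}
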